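# Relational Knowledge Distillation and Clustering: A Counterexample and a Short Proof of the Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Dong, Miller, Lei, and Ward (2023) states that relational knowledge distillation (RKD) over the population has clustering error at most $2\max(\beta^2/\gamma^2,1)\,\alpha/\lambda_{K+1}$. We show that **this theorem is false as stated, so it cannot be proved at full strength**. On a five-point population satisfying all of its hypotheses, the bound tends to zero while the error stays above $1/9$. The obstruction is that the "skeleton" points certifying the margin may carry negligible probability. We give a short, self-contained proof of the same inequality, with the same constant, under one additional hypothesis: each skeleton point has mass at least a fixed multiple of the bound. This hypothesis is necessary up to the value of the multiple. Under the original hypotheses alone, we prove the bound with an explicit correction factor. The argument also covers approximate minimizers, with no eigengap condition.

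## 1 Introduction

Relational knowledge distillation trains a student to reproduce the pairwise similarities reported by a teacher (Park et al., 2019). Dong et al. (2023) interpret this objective as spectral clustering on a graph over the population. Their analysis has a spectral step, which shows that some linear function of the student approximates the true labels. It then has a rounding step, which transfers that conclusion to the student's own argmax predictions. Rounding relies on a margin at $K$ points, called the skeleton, where the student's scores are highest. Any attempt to simplify this analysis first meets the question:

> *Can a margin at $K$ points control the clustering of the whole population?*

**(A light skeleton certifies too little.)** The spectral step controls an average over the population, and an average says little about a point of small mass. In Section 4.1 we construct a student with zero RKD loss whose margin comes from one such point. It misclusters a third of one class, although the teacher separates the classes almost perfectly. This leads to a second question:

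> *What is the correct guarantee, and how simply can it be proved?*

**(Skeleton mass restores the guarantee.)** Once the mass of the skeleton is taken into account, rounding reduces to one application of Cauchy–Schwarz at one misclustered point (Section 4.2). This gives the original bound up to a correction factor. Applying the same inequality with one extra coordinate removes the factor when the skeleton is heavy enough. The proof permits sets in place of skeleton points, so the result remains meaningful for arbitrarily large populations.

**(Approximate minimizers need no eigengap.)** For students trained on finitely many samples, Dong et al. use linear programming duality and an auxiliary spectral cutoff. In Section 4.3 a triangle inequality replaces both, and only the eigenvalue $\lambda_{K+1}$ appears in the result.

## 2 Related Works

**Relational knowledge distillation.** The setting is that of Dong et al. (2023), which is the closest earlier work. We take two ideas from their proofs. One is to expand an output in the skeleton basis, which produces the ratio $\gamma/\beta$. The other is to bound the loss from below by projecting away from the student's span. Everything we use is proved here. We know of no earlier correction or alternative proof of their theorem.

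**Spectral clustering.** Approximating class indicators by low eigenvectors is standard. It appears in the structure theorems of Peng et al. (2017) and Macgregor and Sun (2022), and in the analysis of contrastive learning by HaoChen et al. (2021). Our extra coordinate adapts an idea of Kwok et al. (2013): when a higher eigenvalue is large, a function of low energy is close to a step function. Musco and Musco (2015), among others, show that low-rank approximation can be analyzed without eigengaps.

**Interpolation.** Interpolating at $K$ points is worse than least squares by a factor that depends on the inverse of the sampled submatrix (Chaturantabut and Sorensen, 2010; Sorensen and Embree, 2016). This dependence is missing from the original proof. Our rounding lemma is a pointwise, weighted relative of those estimates.

## 3 Problem Setup

**Notations.** Let $[K]=\{1,\dots,K\}$, let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $|\cdot|$ be the Euclidean norm. We write $\sigma_1$ for the largest singular value and $\|\cdot\|_F$ for the Frobenius norm.

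### 3.1 Population-induced Graph

The population $\mathcal X$ has $n>K$ points. The labeling $y_*:\mathcal X\to[K]$ divides it into nonempty classes $\mathcal X_k$, and $\vec y(x)=e_{y_*(x)}$. The symmetric weights $W=(w_{xx'})$ are nonnegative and sum to one. They determine the distribution $P(x)=\sum_{x'}w_{xx'}>0$. As in Dong et al., the teacher kernel $w_{xx'}/(P(x)P(x'))$ is positive semidefinite.

Put $D=\operatorname{diag}(P)$ and $A=D^{-1/2}WD^{-1/2}$. The Laplacian $I-A$ has orthonormal eigenvectors $v_i$ with eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le1$. Write

$$a_i=1-\lambda_i,\qquad \lambda=\lambda_{K+1},\qquad \alpha=\frac12\sum_{x,x':\,y_*(x)\ne y_*(x')}w_{xx'}.$$

We assume $\lambda>0$ throughout.

We identify a function $g:\mathcal X\to\mathbb R^m$ with the matrix whose rows are $\sqrt{P(x)}\,g(x)^\top$. Thus $n\times n$ matrices act on functions, and the Frobenius norm becomes $\|g\|^2=\mathbb E|g(x)|^2$. The *energy* of $g$ is the Laplacian quadratic form

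$$\mathcal E(g)=\frac12\sum_{x,x'}w_{xx'}|g(x)-g(x')|^2=\sum_i\lambda_i|v_i^\top g|^2 .$$

In particular, $\|\vec y\|=1$ and $\mathcal E(\vec y)=2\alpha$.

### 3.2 Relational Knowledge Distillation

A student $f:\mathcal X\to\mathbb R^K$, with matrix $F$, has RKD loss $R(f)=\|A-FF^\top\|_F^2$. The smallest possible loss is $R_*=\sum_{i>K}a_i^2$. It is attained when $F$ has columns $\sqrt{a_i}\,v_i$ for $i\le K$, and Lemma B.1 gives the matching lower bound.

Let $\mathcal F_{\rm pop}$ be the set of minimizers of $R$ over a function class $\mathcal F$. We assume that they attain $R_*$, as Dong et al. do when they apply the Eckart–Young theorem to these minimizers.

**Definition 3.1 (Clustering error).** The prediction $y_f(x)=\arg\max_k f(x)_k$ divides $\mathcal X$ into clusters. Assign to each cluster its most probable true class, fixing a choice in all ties. Let $M(f)$ consist of the points whose class differs from the one assigned to their cluster. For $\mathcal F'\subseteq\mathcal F$, set $\mu(\mathcal F')=\sup_{f\in\mathcal F'}P(M(f))$.

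## 4 Relational Knowledge Distillation with a Weighted Skeleton

We first refute the original statement (Section 4.1). We then correct it for exact minimizers (Section 4.2) and approximate minimizers (Section 4.3).

### 4.1 Limitation of the Original Margin

**Assumption 4.1 (Skeleton and margin; Dong et al., 2023, Section 4.1).** The student satisfies $P(M(f)\cap\mathcal X_k)\le P(\mathcal X_k)/2$ for all $k$. There are points $s_k\in\arg\max_{x\notin M(f)}f(x)_k$ with $y_f(s_k)=k$ such that:

1. The matrix $f(S)$ with rows $f(s_k)^\top$ is invertible, and $\sigma_1(f(S))\le\beta$.
2. $f(s_k)_k-f(x)_k>\gamma>0$ whenever $x\in M(f)$ and $y_f(x)\ne k$.

The original text postulates a skeleton only for students satisfying the half-mass condition, so we count that condition as part of the assumption. Our counterexample satisfies it.

The theorem "RKD over population" of Dong et al. asserts that if every $f\in\mathcal F_{\rm pop}$ satisfies Assumption 4.1, then

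$$\mu(\mathcal F_{\rm pop})\le\mu_0:=2\max\Big(\frac{\beta^2}{\gamma^2},1\Big)\frac{\alpha}{\lambda_{K+1}}.\tag{1}$$

**Theorem 4.1 (Counterexample, proof in Appendix A).** *For every $0<t\le10^{-4}$, there are a population with $n=5$, $K=3$, $\lambda_4=1$, $\alpha<4t/9$, and a student $f$ with $R(f)=0$, such that Assumption 4.1 holds with $\beta=3$ and $\gamma=1/5$, but*

$$P(M(f))>\frac19,\qquad \mu_0<200\,t\le\frac1{50}.$$

*Every skeleton point has mass greater than $\mu_0/1800$.*

Thus (1) fails for $\mathcal F=\{f\}$, and for any class in which $f$ is the only student with zero loss. Letting $t\to0$ shows that no constant can replace the factor $2$.

**Remark 4.1 (The faulty step).** Appendix C.1 of Dong et al. claims that interpolation at the skeleton has at most twice the squared error of least squares. The derivation treats the difference of an orthogonal projector and an oblique projector as a contraction, which it need not be. In our example the squared interpolation error exceeds $1/225$, while the squared least-squares error is $O(t)$. The same appendix also evaluates $\mathcal E(\vec y)$ as $\alpha$ rather than $2\alpha$, which affects only constants.

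### 4.2 Relational Knowledge Distillation over Population

The next definition records the mass of the skeleton and allows its points to be replaced by sets.

**Definition 4.1 (Weighted skeleton).** For $\beta,\gamma,\omega>0$, a *$(\beta,\gamma,\omega)$-skeleton* for $f$ consists of sets $S_k\subseteq\mathcal X_k\setminus M(f)$ with $P(S_k)\ge\omega$, whose mean outputs $b_k=\mathbb E[f\mid S_k]$ satisfy:

1. The matrix $B$ with rows $b_k^\top$ is invertible, and $\sigma_1(B)\le\beta$.
2. $|f(x)-b_{y_*(x)}|\ge\gamma$ for every $x\in M(f)$.

**Remark 4.2 (The original skeleton is a special case).** Assumption 4.1 provides such a skeleton, with the same $\beta,\gamma$ and with $\omega=\min_kP(s_k)$. Indeed, the half-mass condition makes the assignment $\pi$ of classes to clusters surjective, hence bijective. Take $S_{\pi(k)}=\{s_k\}$, so that $B$ is a row permutation of $f(S)$. A point $x\in M(f)$ of class $\pi(k)$ has $y_f(x)\ne k$, and therefore $|f(x)-f(s_k)|>\gamma$.

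**Theorem 4.2 (RKD over population, proof in Appendix B).** *Suppose every $f\in\mathcal F_{\rm pop}$ has a $(\beta,\gamma,\omega)$-skeleton.*

*(i) With $\theta=(1+\beta/\gamma)^2\,\dfrac{2\alpha}{\omega\lambda_{K+1}}$, we have*

$$(1-\theta)\,\mu(\mathcal F_{\rm pop})\le 2\,\frac{\beta^2}{\gamma^2}\cdot\frac{\alpha}{\lambda_{K+1}}.$$

*(ii) If $\omega\ge144\,\mu_0$, then the original bound holds:*

$$\mu(\mathcal F_{\rm pop})\le2\max\Big(\frac{\beta^2}{\gamma^2},1\Big)\frac{\alpha}{\lambda_{K+1}}.$$

By Remark 4.2, part (i) holds under the original hypotheses, and it is informative when $\theta<1$. Part (ii) adds only the lower bound on $\omega$. That lower bound has the right order, since Theorem 4.1 shows that (ii) is false with $1/1800$ in place of $144$.

**Remark 4.3 (Large populations).** When individual points are light, one can take $S_k=\mathcal X_k\setminus M(f)$. Then $\beta$ and $\gamma$ refer to the average correctly clustered output of each class. The half-mass condition permits $\omega=\frac12\min_kP(\mathcal X_k)$, independently of $n$.

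### 4.3 Relational Knowledge Distillation on Unlabeled Samples

A student trained on unlabeled samples minimizes $R$ only up to some excess loss $\Delta$. The theorem "RKD on unlabeled samples" of Dong et al. bounds its clustering error by the right side of (1), with $\alpha/\lambda$ replaced by

$$\frac\alpha\lambda+\frac{(1+(K-K_0)C_{K_0})\,\Delta}{a_{K_0}^2-a_{K+1}^2},\qquad C_{K_0}=\frac{a_{K_0}^2-a_K^2}{\Delta}.\tag{2}$$

Here $K_0\le K$, $\lambda_{K_0}<\lambda$, and $\Delta<a_K^2$. Our example refutes this statement too: take $\mathcal F=\{f\}$, $K_0=3$, and $\Delta\to0$. The corrected version is as follows.

**Theorem 4.3 (RKD with excess loss, proof in Appendix C).** *Suppose $R(f)\le R_*+\Delta$ and $f$ has a $(\beta,\gamma,\omega)$-skeleton. Put*

$$\varepsilon_\Delta=\left(\sqrt{\frac{2\alpha}{\lambda}}+\sqrt{\frac{\Delta}{\lambda(2-\lambda)}}\right)^2,\qquad \theta_\Delta=\Big(1+\frac\beta\gamma\Big)^2\frac{\varepsilon_\Delta}{\omega}.$$

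*Then $(1-\theta_\Delta)\,P(M(f))\le(\beta^2/\gamma^2)\,\varepsilon_\Delta$.*

The theorem is deterministic, so it applies to all empirical minimizers on any event where they satisfy its hypotheses. For comparison with (2), note that

$$\varepsilon_\Delta\le2\Big(\frac{2\alpha}\lambda+\frac{\Delta}{1-a_{K+1}^2}\Big).$$

Apart from the correction factor, the coefficient of $\alpha$ at most doubles, and the term in $\Delta$ is no larger than in (2) for any $K_0$.

## 5 Discussions, Limitations, and Future Directions

RKD learns the ground truth clustering when its margin is witnessed by enough probability mass. Theorem 4.2(ii) falls short of the original statement by this one hypothesis, which Theorem 4.1 shows cannot be dropped. We have not optimized the constant $144$, and we make no claim about the results of Dong et al. on sample complexity or consistency regularization. It would be useful to know which forms of weak supervision produce a heavy skeleton.

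## A Proofs for Section 4.1

*Proof of Theorem 4.1.* Let $\kappa=\sqrt{3/2}=1.2247\ldots$. The vectors

$$z_1=(\kappa,\kappa,0),\qquad z_2=(-1,1,1),\qquad z_3=(1,-1,2)/\sqrt2$$

are orthogonal, each with squared norm $3$. On $\mathcal X=\{1,\dots,5\}$, define labels and vectors $u_x$ by the table below, where $m_x$ is the sum of the entries of $u_x$.

| $x$ | $y_*(x)$ | $u_x$ | $m_x$ |
|---|---|---|---|
| 1 | 1 | $(3-2t,\ 0,\ t)$ | $3-t$ |
| 2 | 2 | $(t,\ t^2,\ 0)$ | $t+t^2$ |
| 3 | 3 | $(0,\ 0,\ 3-2t)$ | $3-2t$ |
| 4 | 2 | $(t,\ 2-t^2,\ 0)$ | $2+t-t^2$ |
| 5 | 2 | $(0,\ 1,\ t)$ | $1+t$ |

Set

$$w_{xx'}=\frac{u_x^\top u_{x'}}{27},\qquad f(x)=\frac1{m_x}\sum_{j=1}^3(u_x)_j\,z_j.$$

**The teacher.** The matrix $W$ is entrywise nonnegative and positive semidefinite. Since $\sum_xu_x=(3,3,3)$, its entries sum to one and $P(x)=m_x/9$. The vectors $u_1,u_2,u_3$ are independent, so $W$ has rank three and $\lambda_3<\lambda_4=1$. The sums of $u_x$ over the three classes are $(3-2t,0,t)$, $(2t,3,t)$, and $(0,0,3-2t)$. Adding their pairwise inner products gives

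$$\alpha=\frac{12t-7t^2}{27}<\frac{4t}9.$$

**The student.** We have $R(f)=0$, because

$$f(x)^\top f(x')=\frac{3\,u_x^\top u_{x'}}{m_xm_{x'}}=\frac{w_{xx'}}{P(x)P(x')}.$$

The outputs $f(1),\dots,f(5)$ lie within $3t$ of $z_1,z_1,z_3,z_2,z_2$, respectively.

- In $z_1$, coordinates 1 and 2 tie for the maximum. Mixing in $z_3$ favors coordinate 1, and mixing in $z_2$ favors coordinate 2.
- In $z_2$, coordinates 2 and 3 tie for the maximum. Mixing in $z_1$ favors coordinate 2, and mixing in $z_3$ favors coordinate 3.

The predictions are therefore $1,2,3,2,3$, with no ties. Point 3 outweighs point 5, so $M(f)=\{5\}$ and

$$P(M(f))=\frac{1+t}9=\frac{P(\mathcal X_2)}3.$$

In particular, the half-mass condition holds.

**The skeleton.** Point 3 maximizes the third coordinate. Only points 1 and 2 compete for the first two coordinates, and

$$\kappa-f(1)_1=\frac{t(\kappa-1/\sqrt2)}{3-t}<\frac t2<\frac{t(\kappa+1)}{1+t}=\kappa-f(2)_1,$$

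$$\kappa-f(2)_2=\frac{t(\kappa-1)}{1+t}<\frac t2<\frac{t(\kappa+1/\sqrt2)}{3-t}=\kappa-f(1)_2.$$

Hence $s_k=k$ for $k=1,2,3$, and $y_f(s_k)=k$. The matrix $f(S)$ is invertible because $u_1,u_2,u_3$ are independent. Its rows are convex combinations of the $z_j$, so $\sigma_1(f(S))\le\|f(S)\|_F\le3$.

The three differences $f(s_k)_k-f(5)_k$ lie within $6t$ of $\kappa+1$, $\kappa-1$, and $\sqrt2-1$. All three exceed $1/5$, although only the first two are required to. Assumption 4.1 therefore holds with $\beta=3$ and $\gamma=1/5$.

Finally, $\mu_0=450\alpha<200t$, and the lightest skeleton point has mass $(t+t^2)/9>\mu_0/1800$. ∎

## B Proofs for Section 4.2

Fix a student $f$ and write $M=M(f)$. All our bounds are trivial when $M$ is empty, so we assume it is not. Let $Q$ be the orthogonal projector onto the complement of the column space of $F$. For any function $g$, the difference $g-Qg$ is a linear function of $f$.

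### B.1 Spectral and Rounding Lemmas

**Lemma B.1 (Excess loss).** *With $q_i=|Qv_i|^2$,*

$$\sum_{i\le K}(a_i^2-a_{K+1}^2)\,q_i\le R(f)-R_*.$$

*Proof.* We have $q_i\le1$ and $\sum_iq_i=\operatorname{tr}Q\ge n-K$, so $\sum_{i>K}(1-q_i)\le\sum_{i\le K}q_i$. Since $QF=0$, we also have $R(f)\ge\|QA\|_F^2=\sum_ia_i^2q_i$. Hence

$$R(f)-R_*\ge\sum_{i\le K}a_i^2q_i-\sum_{i>K}a_i^2(1-q_i)\ge\sum_{i\le K}(a_i^2-a_{K+1}^2)\,q_i.\qquad∎$$

Given a $(\beta,\gamma,\omega)$-skeleton, write $\bar g_j=\mathbb E[g\mid S_j]$ for any function $g$.

**Lemma B.2 (Rounding).** *Suppose $\|Qg\|^2\le\varepsilon$. There is a point $x\in M$ whose coefficients $c$ in the expansion $f(x)=\sum_jc_jb_j$ satisfy*

$$d:=|c-\vec y(x)|\ge\frac\gamma\beta,\qquad\Big|g(x)-\sum_jc_j\bar g_j\Big|^2\le\varepsilon\Big(\frac1{P(M)}+\frac{|c|^2}\omega\Big).$$

*Proof.* The first inequality holds at every $x\in M$, since $\gamma\le|B^\top(c-\vec y(x))|\le\beta d$.

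Let $r=Qg$, and choose $x\in M$ minimizing $|r(x)|$. The sets $M,S_1,\dots,S_K$ are disjoint, so Jensen's inequality gives

$$P(M)\,|r(x)|^2+\omega\sum_j|\bar r_j|^2\le\varepsilon.$$

Because $g-r$ is linear in $f$, we have $g(x)-\sum_jc_j\bar g_j=r(x)-\sum_jc_j\bar r_j$. Now apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 4.2

Let $f\in\mathcal F_{\rm pop}$ and $\varepsilon=2\alpha/\lambda$. Let $\Pi$ be the orthogonal projector onto the span of the $v_i$ with $\lambda_i<\lambda$. Lemma B.1 gives $Q\Pi=0$, so $\|Qg\|\le\|g-\Pi g\|$ for every $g$. Splitting the energy at $\lambda$ yields

$$\mathcal E(g)\ge\mathcal E(\Pi g)+\lambda\|g-\Pi g\|^2.\tag{3}$$

**Part (i).** By (3), $\|Q\vec y\|^2\le\varepsilon$. Apply Lemma B.2 to $g=\vec y$, for which $\bar g_j=e_j$. Since $|c|\le1+d$,

$$d^2\le\varepsilon\Big(\frac1{P(M)}+\frac{(1+d)^2}{\omega}\Big).$$

Dividing by $d^2$ and using $1/d\le\beta/\gamma$ gives

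$$1\le\frac{\beta^2}{\gamma^2}\cdot\frac{\varepsilon}{P(M)}+\Big(1+\frac\beta\gamma\Big)^2\frac\varepsilon\omega.\tag{4}$$

Rearranging and taking the supremum over $f$ proves (i).

**Part (ii).** We use the energy $\mathcal E(\Pi\vec y)$ that part (i) discarded. Put $\rho=\min(\gamma/\beta,1)$ and $\eta=\sqrt{\varepsilon/\omega}$. The hypothesis says $\eta\le\rho/12$, and the goal is $\rho^2\le\varepsilon/P(M)$. Define

$$h=\Pi\vec y,\qquad r=\vec y-h,\qquad\tau(x)=\min_j|h(x)-e_j|\le|r(x)|.$$

Distance to a set is 1-Lipschitz, so $\mathcal E(\tau)\le\mathcal E(h)$. Applying (3) to $\vec y$ and then to $\tau$ gives

$$\|r\|^2+\|\tau-\Pi\tau\|^2\le\varepsilon.$$

Lemma B.2 therefore applies to $g=(\vec y,\tau)$. It gives $x$ and $c$ with $d\ge\rho$ and

$$d^2+\Big(\tau(x)-\sum_jc_j\bar\tau_j\Big)^2\le\frac\varepsilon{P(M)}+\eta^2|c|^2.\tag{5}$$

By Jensen's inequality, both $\sum_j|\bar r_j|^2$ and $\sum_j\bar\tau_j^2$ are at most $\|r\|^2/\omega\le\eta^2$. Since $h$ is linear in $f$, we have $h(x)=\sum_jc_j\bar h_j=c-\sum_jc_j\bar r_j$, and so $|h(x)-c|\le\eta|c|$. With $\delta=\min_j|c-e_j|$, it follows that

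$$\tau(x)-\sum_jc_j\bar\tau_j\ge\delta-2\eta|c|.$$

If $\delta\ge3\eta|c|$, then (5) gives $\rho^2\le d^2\le\varepsilon/P(M)$, as required.

Otherwise $\delta<3\eta(1+\delta)\le(\rho+\delta)/4$, so $\delta<\rho/3$. Since $d\ge\rho$, the basis vector nearest to $c$ is not $\vec y(x)$. Thus $d\ge\sqrt2-\frac13$, while $\eta|c|\le\frac1{12}\cdot\frac43=\frac19$. Now (5) gives

$$\frac{\varepsilon}{P(M)}\ge\Big(\sqrt2-\frac13\Big)^2-\frac1{81}>1\ge\rho^2.\qquad∎$$

## C Proofs for Section 4.3

*Proof of Theorem 4.3.* Keep the notation of Appendix B.1. Let $p_i=\max(1-\lambda_i/\lambda,0)$ and $T=\sum_ip_iv_iv_i^\top$. Since $(1-p_i)^2\le\lambda_i/\lambda$, we have $\|(I-T)\vec y\|^2\le2\alpha/\lambda$.

For $i>K$ we have $p_i=0$. For $i\le K$ we have $a_i=1-\lambda+\lambda p_i$, so

$$a_i^2-a_{K+1}^2=2\lambda(1-\lambda)p_i+\lambda^2p_i^2\ge\lambda(2-\lambda)\,p_i^2.$$

Lemma B.1 then gives $\|QT\|_F^2=\sum_ip_i^2q_i\le\Delta/(\lambda(2-\lambda))$. By the triangle inequality,

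$$\|Q\vec y\|\le\|(I-T)\vec y\|+\|QT\|_F\,\|\vec y\|\le\sqrt{\varepsilon_\Delta}.$$

The derivation of (4) used only the skeleton and the bound $\|Q\vec y\|^2\le\varepsilon$. Hence (4) holds with $\varepsilon_\Delta$ in place of $\varepsilon$, and rearranging it proves the theorem. ∎
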